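\documentclass[letterpaper, 10pt, conference]{ieeeconf}

\IEEEoverridecommandlockouts
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\real}{\mathbb{R}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Tar}{\mathcal{T}}
\newcommand{\Cyl}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\oprocend}{\relax\ifmmode\else\unskip\hfill\fi\hbox{$\bullet$}}

\title{\LARGE Order-Optimal Tracking of Moving Densities\\
by Finite Swarms with Local Sensing}
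\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, how accurately a swarm of $N$
agents can track a moving distribution whose velocity it does not
measure. The target is any probability measure whose mass moves at
speed at most $a>0$ in a convex body of $\real^d$, $d\ge2$. The agents
are single integrators with inputs bounded by $1$ and disturbances
bounded by $b<1-a$. Each one observes the target exactly within a
small radius $R$, and sends messages of any size over a distance $2R$
with delay $\Delta$. We prove that, over deterministic controllers,
the smallest worst-case steady-state error in the $1$-Wasserstein
metric has order $\min\{1,\,N^{-1/d}+(NR^d)^{-1}+\Delta/R\}$. The
middle term can be removed if the target density stays above a large
enough multiple of $(NR^d)^{-1}$. The upper bound is attained, from
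any initial configuration, by a multiscale controller that rounds a
transport plan to individual agents online. The lower bound rests on
mass flows that remain hidden from moving sensors.
\end{abstract}

\section{Introduction}

A large swarm is most easily commanded through the distribution that
its members should form. When this distribution moves, the task is
constrained in ways that a continuum model does not show: there are
finitely many agents, their speed is limited, each sees only its
surroundings, and messages take time to cross the group. We ask what
tracking accuracy these constraints allow, over all controllers.

Density controllers are usually designed in the mean-field
limit~\cite{EB} and then approximated by agents~\cite{KM}. For static
targets, the effect of this approximation has been studied through
distributional input-to-state stability (dISS)~\cite{PM}. For noisy
agents and a static target, \cite{KMP} proves local stabilization down
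to the sampling error over exponentially long horizons.

For moving targets, the designs in~\cite{NB,LM,LDS} reduce the lag by
feeding forward the target velocity or density derivatives, either
known or estimated. Our starting point is the multiscale Optimal
Transport (OT) scheme of Pascual, Huang, and
Mart\'{\i}nez~\cite{PHM}, in which agents use only local snapshots of
the target. They prove a dISS estimate in the $1$-Wasserstein metric
$W_1$, under functional inequalities that they verify for suitable
positive densities. That estimate concerns the continuum flow. The
errors due to finitely many agents and communication rounds enter it
as inputs, and the bound retains a lag due to the target motion even
if these inputs vanish. It is thus left open whether a lag is
necessary, and how many agents, and what sensing range, a prescribed
accuracy requires.

Some ingredients of an answer are known. A fixed measure on a bounded
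subset of $\real^d$, $d\ge2$, is within $O(N^{-1/d})$ in $W_1$ of $N$
equal atoms~\cite{Ch,Se}, but this says nothing about how fast the
atoms must move when the measure does. Maintaining centers for moving
points~\cite{GGHZZ} and rounding fractional flows on
graphs~\cite{ABS} are related dynamic problems. On the side of
limitations, \cite{ECB} finds obstructions for pointwise controllers
of continuum swarms, \cite{AC} studies when a single intruder can
evade mobile sensors, \cite{MH} treats the recovery of measure flows
from mobile sensors, and \cite{SD} models how stale information limits
multi-robot target tracking. To our knowledge, no matching upper and
lower bounds are available for density tracking.

In this work, we provide such bounds for single-integrator agents that
are faster than the target after compensating for disturbances. On a
convex body in dimension $d\ge2$, for small sensing radius $R$ and
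delay $\Delta$ per hop, the best worst-case error of a deterministic
controller is
\begin{equation}\label{eq:law}
\Err\asymp\min\Big\{1,\;N^{-1/d}+\frac{1}{NR^d}+\frac{\Delta}{R}\Big\};
\end{equation}
see Theorem~\ref{thm:main}. The first term is the static quantization
error. Hence, with enough sensing and communication, the unknown
motion of the target costs only a constant factor, even if the target
splits, merges, or becomes singular. We obtain this from an online
rounding scheme whose errors do not accumulate over time. The second
term is the cost of leaving $R^{-d}$ agents on a fixed observation
grid. Since about $R^{1-d}$ agents can sweep the whole domain, one may
expect patrolling to be much cheaper. We prove that it is not, by
means of a space-time inequality that yields undetectable mass flows.
In particular, when $R$ is a fixed multiple of the typical spacing
$N^{-1/d}$, the worst-case error does not vanish as $N\to\infty$. A
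sufficient lower bound on the target density removes this obstruction.

\section{Notation}

Throughout, $d\ge2$ and $\Omega\subset\real^d$ is compact and convex,
with nonempty interior. The unit of length is chosen so that
$\diam\Omega=1$. We write $|\cdot|$ for the Euclidean norm, for the
volume of a set, and for the cardinality of a finite set. The closed
ball of center $x$ and radius $R$ is $B_R(x)$, the closed
$r$-neighborhood of a set $S$ is $S^{+r}$, and $s_+=\max\{s,0\}$. The
first coordinate of $x$ is $x^1$, and $e_1$ is the first basis vector.
The probability measures on $S$ form the set $\Prob(S)$, the uniform
one on $\Omega$ is $\vartheta$, and $\mu(\cdot\,|A)$ is $\mu$
conditioned on $A$. The pushforward of $\mu$ by $q$ is $q_\#\mu$, and
$|Df|(Q)$ is the total variation of a function $f$ on an open set $Q$.
The gradient $\nabla$ acts on space variables only. The letter $C$
denotes positive constants that may change between occurrences and,
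unless stated otherwise, depend only on $d$. Finally, $A\asymp B$
means that $A/B$ lies between two positive constants.

\section{Preliminaries}

This section collects the known results that we use. For background on
OT, see~\cite{Sa}.

\begin{definition}[Wasserstein Distances]
For compactly supported $\mu,\nu\in\Prob(\real^d)$, the distances
$W_1(\mu,\nu)$ and $W_\infty(\mu,\nu)$ are the minima of $\E|X-Y|$ and
of $\operatorname{ess\,sup}|X-Y|$, respectively, over all couplings
$X\sim\mu$, $Y\sim\nu$. \oprocend
\end{definition}

The distance $W_1$ is jointly convex, and equals the supremum of
$\int\phi\diff(\mu-\nu)$ over $1$-Lipschitz functions $\phi$.

\begin{definition}[Target]
A target is a curve $\rho^*_t\in\Prob(\Omega)$, $t\ge0$, together with
a Borel field $v^*$, such that for all $t$ and all
$\varphi\in C^\infty(\real^d)$,
\begin{equation}\label{eq:cont}
\int\varphi\diff(\rho^*_t-\rho^*_0)
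=\int_0^t\!\!\int\nabla\varphi\cdot v^*\diff\rho^*_s\diff s,
\end{equation}
and $\int_0^t\!\int|v^*|^2\diff\rho^*_s\diff s<\infty$. Its excess
speed over $a\ge0$ is
\[
\chi(t):=\int\big(|v^*(t,x)|-a\big)_+\diff\rho^*_t(x).
\]
The class $\Tar(a,m)$ consists of the targets with $|v^*|\le a$ and
$\rho^*_t\ge m\vartheta$ for all $t$. \oprocend
\end{definition}

Identity~\eqref{eq:cont} is the continuity equation with no flux
through the boundary. Targets in $\Tar(a,0)$ need not have densities.

\begin{lemma}[Superposition]\label{le:super}
For any target and $0\le s\le t$, there are random variables
$Y\sim\rho^*_s$, $Y'\sim\rho^*_t$, and $Z\ge0$ with
$|Y'-Y|\le a(t-s)+Z$ and $\E Z=\int_s^t\chi$. \oprocend
\end{lemma}

Indeed, by~\cite[Theorem 8.2.1]{AGS} there is a random absolutely
continuous curve with $Y_u\sim\rho^*_u$ and $\dot Y_u=v^*(u,Y_u)$, and
one takes $Z=\int_s^t(|\dot Y_u|-a)_+\diff u$.

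\begin{lemma}[Lipschitz Approximation]\label{le:lusin}
Let $Q=(0,1)^d$, and let $f:Q\to[0,1]$ have bounded variation. There
is a $\frac12$-Lipschitz function $\tilde f:Q\to[0,1]$ with
$|\{f\ne\tilde f\}|\le C|Df|(Q)$. \oprocend
\end{lemma}

This is~\cite[Theorem 5.34]{AFP}, applied to an extension to $\real^d$
of $f$ minus its mean, and followed by truncation.

\section{Problem formulation}

Consider $N$ agents with positions $x_i\in\real^d$ and dynamics
\begin{equation}\label{eq:agents}
\dot x_i=u_i+w_i,\qquad |u_i|\le1,\quad |w_i|\le b,
\end{equation}
where $x_i(0)\in\Omega$, $b\in[0,1)$, and the disturbances $w_i$ are
measurable and unknown. The swarm is described by its empirical
measure $\rho^N_t:=\frac1N\sum_i\delta_{x_i(t)}$. We take the sensing
radius $R$ and the communication radius $2R$ from~\cite{PHM}, and add
a delay $\Delta\ge0$.

\begin{definition}[Distributed Controller]\label{def:ctrl}
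Each agent knows $\Omega$, the parameters $N,R,\Delta,a,b,m$, its own
index, the time, and its own position. A controller fixes a period
$h>0$. At each \emph{instant} $t\in\{0,h,2h,\dots\}$, agent $i$:
\begin{enumerate}
\item receives the messages that are due, and reads the restriction of
$\rho^*_t$ to $B_R(x_i(t))$;
\item broadcasts a message to the agents now in $B_{2R}(x_i(t))$, due
at the first instant strictly after $t+\Delta$;
\item selects a feedback $u_i(\cdot,x_i)$, continuous in time and
Lipschitz in $x_i$, to be used until the next instant.
\end{enumerate}
Messages and feedbacks are arbitrary deterministic functions of the
data that the agent has collected. It has no other information on the
target or on the other agents. \oprocend
\end{definition}

Our goal is to find the best achievable ultimate bound,
\begin{equation*}
\Err:=\inf_{\text{controllers}}\ \lim_{T\to\infty}\
\sup_{\rho^*,\,w,\,x(0)}\ \sup_{t\ge T}\,W_1(\rho^N_t,\rho^*_t),
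\end{equation*}
where $\rho^*$ ranges over $\Tar(a,m)$. Since memory, computation,
and the sampling rate are unrestricted, $\Err$ measures what is lost
to the physical limits of the swarm alone.

Sections~\ref{sec:control} and~\ref{sec:iss} construct and analyze a
controller, Section~\ref{sec:lower} bounds every controller from
below, and Section~\ref{sec:main} combines the two.

\section{Multiscale Control with Finitely Many Agents}\label{sec:control}

The controller has three levels. A planner turns snapshots of the
target into a speed-limited flow of mass, a rounding scheme turns this
flow into $n\le N$ reference paths, and a low-level feedback follows
the paths. The other $N-n$ agents collect the snapshots. In this
section and the next, $a\ge0$, $a+b<1$, and $R\le1$. We set
\begin{equation}\label{eq:par}
\epsilon:=\frac{1-a-b}{11},\qquad r:=(\epsilon^2n)^{-1/d},\qquad
\tau:=\frac r\epsilon,
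\end{equation}
and assume for now that $\tau\le1$.

\subsection{High-level planner}

Let $G$ be a maximal $r$-separated subset of $\Omega$, and let
$q:\Omega\to G$ be a Borel nearest-point map, so that $|q(y)-y|\le r$.
Snapshots are taken at times $t_j=t_0+j\tau$ and stored as
$\hat\rho_j:=q_\#\rho^*_{t_j}$. As in~\cite{PHM}, the planner
penalizes the terminal mismatch with the current snapshot. Here the
penalty is $W_1$, and a hard speed limit replaces the running cost.
Starting from $\sigma_0=\hat\rho_0$, let $\sigma_{j+1}$ solve
\begin{equation}\label{eq:plan}
\begin{aligned}
\min_{\sigma\in\Prob(G)}\quad&W_1(\sigma,\hat\rho_{j+1})\\
\text{s.t.}\quad&W_\infty(\sigma,\sigma_j)\le L:=a\tau+5r.
\end{aligned}
\end{equation}
In terms of couplings this is a finite linear program, and it is
always feasible. It also provides a coupling $\pi_j$ of $\sigma_j$ and
$\sigma_{j+1}$ that moves no mass farther than $L$.

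\begin{lemma}\label{le:plan}
The planning error $\omega_j:=W_1(\sigma_j,\hat\rho_j)$ satisfies
\[
\omega_{j+1}\le(1-\epsilon\tau)\,\omega_j+\int_{t_j}^{t_{j+1}}\chi(s)\diff s.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{le:super}, there are $Y\sim\hat\rho_j$ and
$Y'\sim\hat\rho_{j+1}$ with $|Y'-Y|\le a\tau+2r+Z$, where $Z\ge0$ and
$\E Z$ is the integral above. Glue to them $X\sim\sigma_j$ with
$\E|X-Y|=\omega_j$. If $|X-Y'|\le L$, put $X'=Y'$. Otherwise, advance
a distance $L-r$ from $X$ toward $Y'$, and let $X'$ be the image of
this point under $q$. In the second case,
\[
|X'-Y'|\le|X-Y'|-L+2r\le|X-Y|-r+Z.
\]
As $|X-Y|\le1$, both cases give $|X'-Y'|\le(1-r)|X-Y|+Z$. Moreover,
$|X'-X|\le L$, so the law of $X'$ is feasible for~\eqref{eq:plan}.
Taking expectations and using $r=\epsilon\tau$ concludes the proof.
\end{proof}

\subsection{Rounding the plan to individual agents}

Each agent $i\le n$ holds a \emph{share} $\gamma_i\in\Prob(G)$ of the
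plan, with $\frac1n\sum_i\gamma_i=\sigma_j$, and a reference point
$\xi_i\in\Omega$. With $S_i:=\supp\gamma_i$, define its \emph{spread}
and its \emph{lag} as
\[
s_i:=\diam S_i,\qquad F_i:=\max_{y\in S_i}|\xi_i-y|.
\]
An agent cannot follow a share that disperses, so shares have to be
regrouped. For this we use the vertex argument of Lenstra, Shmoys, and
Tardos~\cite{LST}.

\begin{lemma}[Regrouping]\label{le:regroup}
Let $G$ be partitioned into $M$ cells of diameter at most $\varrho$,
and let $A$ be a set of agents. There are $\gamma_i'\in\Prob(G)$,
$i\in A$, with $\sum_A\gamma_i'=\sum_A\gamma_i$ and
$\supp\gamma_i'\subset S_i^{+\varrho}$, such that all but at most $M$
of them are supported in a single cell.
\end{lemma}

\begin{proof}
Let $\bar\gamma=\sum_A\gamma_i$. Consider the nonnegative matrices
$(p_{iE})$, indexed by agents $i\in A$ and cells $E$, with row sums
$1$, column sums $\bar\gamma(E)$, and $p_{iE}=0$ whenever
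$\gamma_i(E)=0$. They form a polytope, which contains $(\gamma_i(E))$.
Take a vertex. Its positive entries are the edges of a bipartite
forest, since the entries along a cycle could be perturbed with
alternating signs in both directions. Hence, there are fewer than
$|A|+M$ of them. Every row has one, so at most $M$ rows have more than
one. The measures $\gamma_i':=\sum_Ep_{iE}\,\bar\gamma(\cdot\,|E)$,
summed over the cells with $\bar\gamma(E)>0$, have the stated
properties.
\end{proof}

A regrouping may increase lags by $\varrho$, and it leaves up to $M$
shares dispersed. Fine cells make the first effect small, and coarse
cells the second. We therefore use all scales, on a dyadic schedule
like that of the logarithmic method for data structures~\cite{BS}. Let
\[
\tau_k:=2^k\tau,\qquad r_k:=(3/2)^kr.
\]
The \emph{levels} are the integers $k\ge0$ with $2\tau_k<1$. For each
level, fix a partition of $G$ into $M_k\le Cr_k^{-d}$ cells of
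diameter at most $r_k$. Step $j=0,1,\dots$ consists of the following
operations:
\begin{enumerate}
\item \emph{Transport.} If $j=0$, set $\gamma_i=\sigma_0$ for all $i$.
Otherwise, push each $\gamma_i$ through the transition kernel of
$\pi_{j-1}$.
\item \emph{Regroup.} For each level $k$ such that $2^k$ divides $j$,
in decreasing order, apply Lemma~\ref{le:regroup} with the partition
of level $k$ to the agents whose current spread exceeds $2\tau_k$.
\item \emph{Move.} Pick $z_i\in S_i$, and move $\xi_i$ toward $z_i$ by
the distance $\min\{(1-b)\tau,|\xi_i-z_i|\}$.
\end{enumerate}
The shares have average $\sigma_j$ after each operation of step $j$.
We denote by $\xi_i^j$ the reference before the move of step $j$.

For $j$ a multiple of $2^k$, let $\mathcal X_k(j)$ be the set of
agents whose spread exceeds $2\tau_k$ just after the regrouping of
level $k$ in step $j$. Since $r_k\le2\tau_k$, we have
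\begin{equation}\label{eq:exc}
|\mathcal X_k(j)|\le M_k.
\end{equation}
The \emph{$k$-period at $j$} consists of the operations after this
regrouping, up to and including the regrouping of level $k$ in step
$j+2^k$. Over a period, every agent outside $\mathcal X_k(j)$ either
gains on its share or ends close to it.

\begin{lemma}\label{le:period}
Let $K_k:=4\tau_k/\epsilon$, let $i\notin\mathcal X_k(j)$, and let $F$
be the lag of agent $i$ at the start of the $k$-period at $j$. Then
its lag is at most $\max\{F,K_k\}+\tau_k$ throughout the period, and
at most $\max\{F-\epsilon\tau_k,\,K_k+\tau_k\}$ at its end.
\end{lemma}

\begin{proof}
Say that an operation \emph{enlarges} the share by $\varrho$ if the
new support lies in $S_i^{+\varrho}$. This adds at most $2\varrho$ to
the spread and at most $\varrho$ to the lag. The period contains $2^k$
transports and $2^{k-l}$ regroupings of each level $l\le k$. Their
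enlargements add up to at most
\begin{equation}\label{eq:enl}
2^kL+\sum_{l\le k}2^{k-l}r_l\le2^k(L+4r)=(a+9\epsilon)\tau_k\le\tau_k.
\end{equation}
It follows, by induction over the operations, that the spread never
exceeds $4\tau_k=2\tau_{k+1}$ and that agent $i$ takes part in no
regrouping of level above $k$. Thus, \eqref{eq:enl} accounts for all
of its enlargements.

Next, consider a move. The function $f(x)=\max_{y\in S_i}|x-y|$ is
convex, with $f(z_i)\le s_i\le\epsilon K_k$. If $F_i\le K_k$, or if
the move reaches $z_i$, the new lag is therefore at most $K_k$.
Otherwise, as $|\xi_i-z_i|\le F_i$, the move covers a fraction at
least $(1-b)\tau/F_i$ of the segment. By convexity, the lag then drops
by at least $(1-b)\tau(1-s_i/F_i)\ge(1-b-\epsilon)\tau$. In all cases,
the new lag is at most
\[
\max\{K_k,\;F_i-(a+10\epsilon)\tau\}.
\]
Composing the $2^k$ moves of the period with the enlargements
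in~\eqref{eq:enl} gives both claims.
\end{proof}

\begin{proposition}[Online Rounding]\label{prop:round}
For any sequence of snapshots, any initial references in $\Omega$, and
any step $J$ with $J\tau\ge3/\epsilon$,
\[
W_1\Big(\frac1n\sum_{i=1}^n\delta_{\xi_i^J},\,\sigma_J\Big)
\le C\epsilon^{-3}n^{-1/d}.
\]
\end{proposition}

\begin{proof}
Let $H_k:=5\tau_k/\epsilon$, so that $K_k+2\tau_k\le H_k$, and let
$k^*$ be the least $k\ge0$ with $H_k\ge1$. Every $k<k^*$ is a level.
Put $P:=\lceil6/\epsilon^2\rceil+1$. For $k<k^*$, let $\mathcal B_k$
be the union of the sets $\mathcal X_k(j)$ over the multiples $j$ of
$2^k$ in $[J-2^{k+1}P,J]$. These windows contain no negative steps:
if $k^*\ge1$, then $H_{k^*}<2$, so
$2^{k^*}P\tau\le2\epsilon P/5\le3/\epsilon$. By~\eqref{eq:exc},
$|\mathcal B_k|\le(2P+1)M_k$.

Fix an agent $i$, and consider the property

\smallskip\noindent
$(\mathrm A_k)$\ \ $F_i\le H_k$ after every operation of the steps in
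$[J-2^kP,J]$.
\smallskip

\noindent
It holds for $k=k^*$, since $F_i\le1$. We claim that
$(\mathrm A_{k+1})$ and $i\notin\mathcal B_k$ imply $(\mathrm A_k)$.
Let $j_0$ be the first multiple of $2^k$ in $[J-2^{k+1}P,J]$.
Lemma~\ref{le:period} applies to all the $k$-periods that start in
$[j_0,J]$, and the first of them starts with lag at most
$H_{k+1}=K_k+6\tau_k/\epsilon$. After $P-1$ periods, the lag is thus
at most $K_k+\tau_k$. This happens in step $j_0+2^k(P-1)<J-2^kP$. From
then until the end of step $J$, the lag is at most $K_k+\tau_k$ at the
ends of periods and at most $K_k+2\tau_k$ in between, which proves the
claim.

By downward induction, the lag in step $J$ is at most $H_{k+1}$ if $k$
is the largest index with $i\in\mathcal B_k$, and at most $H_0$ if
there is no such index. Averaging over the agents,
\begin{align*}
\frac1n\sum_iF_i&\le H_0+\frac{2P+1}{n}\sum_{k<k^*}H_{k+1}M_k\\
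&\le H_0\Big(1+\frac{C}{\epsilon^2nr^d}\sum_{k\ge0}
\big(2\,(2/3)^d\big)^k\Big)\le CH_0,
\end{align*}
where we used $\epsilon^2nr^d=1$ and $2(2/3)^d\le8/9$ for $d\ge2$.
Coupling each $\delta_{\xi_i^J}$ with $\gamma_i$, just before the
move, bounds $W_1$ by this average. Finally,
$H_0=5\epsilon^{-2-2/d}n^{-1/d}\le5\epsilon^{-3}n^{-1/d}$.
\end{proof}

\subsection{Distributed implementation}

Every agent will follow a reference $\xi_i(t)\in\Omega$ of speed at
most $1-b$, with $\xi_i(0)=x_i(0)$, by means of the feedback
\begin{equation*}
u_i=-\frac{x_i-\xi_i}{\max\{\kappa,|x_i-\xi_i|\}},\qquad
\kappa:=\min\{R/4,\,N^{-1/d}\}.
\end{equation*}
Whenever $|x_i-\xi_i|>\kappa$, this distance has derivative at most
$-1+b+(1-b)=0$. Therefore,
\begin{equation}\label{eq:low}
|x_i(t)-\xi_i(t)|\le\kappa,\qquad t\ge0.
\end{equation}

Let the \emph{posts} $p_1,\dots,p_{N_p}$ form a maximal
$R/2$-separated subset of $\Omega$, and let the Voronoi cells
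$U_l\subset B_{R/2}(p_l)$ partition $\Omega$. Up to a null set, $U_l$
contains $p_l+\frac R4(\Omega-p_l)$, so
\begin{equation}\label{eq:posts}
\vartheta(U_l)\ge(R/4)^d,\qquad N_p\le(4/R)^d.
\end{equation}
Assume that $N_p\le N/2$, and put $n:=N-N_p$. The references of the
last $N_p$ agents, called \emph{observers}, travel straight to the
posts and stay there. Take $h:=\tau/\lceil1/R\rceil$, and let $t_0$ be
the first instant after $1/(1-b)$, when all of them have arrived.

By~\eqref{eq:low}, the observer at $p_l$ sees all of $U_l$. At each
$t_j$ it computes the contribution of $U_l$ to $\hat\rho_j$, and at
every instant it rebroadcasts the contributions that it holds. To
bound the resulting latency, split the segment between two posts into
at most $3/R$ pieces of length at most $R/2$. The posts nearest to
consecutive endpoints are within $3R/2$ of each other, so their
observers are within $2R$. In addition, every agent is always within
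$R$ of some observer. Hence, all agents know $\hat\rho_j$ at time
$t_j+\Lambda$, for a fixed multiple $\Lambda$ of $h$ with
\begin{equation}\label{eq:latency}
\Lambda\le\frac4R(\Delta+h)\le\frac{4\Delta}{R}+4\tau.
\end{equation}

The plan and the shares depend only on the snapshots. Each of the
first $n$ agents computes them, with a common rule for breaking ties.
It keeps its reference still until $t_0+\Lambda$, and performs the
move of step $j$ at constant velocity during
$[t_j+\Lambda,t_{j+1}+\Lambda]$. This defines a controller in the
sense of Definition~\ref{def:ctrl}.

\begin{remark}[Computation]
Since $|G|\le Cr^{-d}\le CN$, a snapshot consists of $O(N)$ numbers,
and each step solves linear programs of size polynomial in $N$.
Sensing and communication are local, but this computation is
replicated among the agents. \oprocend
\end{remark}

\section{Input-to-State Stability of the Finite Swarm}\label{sec:iss}

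We now bound the closed-loop error. The estimate holds for all
targets, including those that exceed the design speed $a$.

\begin{theorem}\label{thm:upper}
Let $a+b<1$ and $R\le1$, and let $\epsilon$ be as in~\eqref{eq:par}.
There is a distributed controller such that, for every target, all
disturbances and initial positions in~\eqref{eq:agents}, and all
$t\ge C/\epsilon$,
\begin{align*}
W_1(\rho^N_t,\rho^*_t)\le{}&
C\Big(\frac{N^{-1/d}}{\epsilon^3}+\frac1{NR^d}+\frac\Delta R\Big)\\
&+C\int_0^te^{-\epsilon(t-s)}\chi(s)\diff s.
\end{align*}
\end{theorem}

\begin{proof}
Constant references give an error of at most $1+\kappa\le2$. For $C$
large, this proves the claim if $N_p>N/2$, $\tau>1$, or $\Delta>R$. In
the remaining case we use the controller of Section~\ref{sec:control},
for which $\Lambda\le8$ and $t_0\le C/\epsilon$.

Let $\bar\rho_t:=\frac1n\sum_{i\le n}\delta_{\xi_i(t)}$, and let $J$
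satisfy $t-\Lambda\in[t_J,t_{J+1})$. If $t\ge C/\epsilon$, then
$J\tau\ge3/\epsilon$. Since $|\xi_i(t)-\xi_i^J|\le\tau$,
Proposition~\ref{prop:round} and the triangle inequality give
\begin{align*}
W_1(\bar\rho_t,\rho^*_t)\le{}&\tau+C\epsilon^{-3}n^{-1/d}+\omega_J\\
&+r+W_1(\rho^*_{t_J},\rho^*_t).
\end{align*}
By Lemma~\ref{le:super}, the last term is at most
$\Lambda+\tau+\int_{t_J}^t\chi$. Iterating Lemma~\ref{le:plan} from
$\omega_0=0$ yields
\[
\omega_J\le\int_{t_0}^{t_J}e^{-\epsilon(t_J-\tau-s)}\chi(s)\diff s.
\]
Now, $t-t_J+\tau\le10$, $n\ge N/2$, and
$r\le\tau\le\epsilon^{-3}n^{-1/d}$. Together with~\eqref{eq:latency},
these bounds lead to
\begin{equation}\label{eq:mobile}
\begin{aligned}
W_1(\bar\rho_t,\rho^*_t)\le{}&C\big(\epsilon^{-3}N^{-1/d}+\Delta/R\big)\\
&+C\int_0^te^{-\epsilon(t-s)}\chi(s)\diff s.
\end{aligned}
\end{equation}
Finally, $W_1(\rho^N_t,\bar\rho_t)\le\kappa+N_p/N$ by~\eqref{eq:low},
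and~\eqref{eq:posts} completes the proof.
\end{proof}

If the target has enough mass everywhere, the observers can represent
part of it, and their cost disappears.

\begin{proposition}\label{prop:floor}
Let $a+b<1$, $R\le1$, $m\le1$, and $mNR^d\ge4^d/\epsilon$. There is a
distributed controller such that, for all targets in $\Tar(a,m)$, all
disturbances and initial positions, and all $t\ge C/\epsilon$,
\[
W_1(\rho^N_t,\rho^*_t)\le C\big(\epsilon^{-3}N^{-1/d}+\Delta/R\big).
\]
\end{proposition}

\begin{proof}
Let $\beta:=\frac1N\sum_l\vartheta(\cdot\,|U_l)$. By~\eqref{eq:posts},
$\beta\le4^d(NR^d)^{-1}\vartheta\le\epsilon\rho^*_t$; in particular,
$N_p/N\le\epsilon$. Thus, $\tilde\rho_t:=\frac Nn(\rho^*_t-\beta)$ is
a probability measure. As $\beta$ is constant in time, $\tilde\rho$ is
a target with flux $\frac Nnv^*\rho^*_t$, so its speed is at most
$a/(1-\epsilon)\le a+\epsilon$. Its snapshots can be computed from
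those of $\rho^*$.

Let the first $n$ agents track $\tilde\rho$ with design speed
$a+\epsilon$, which changes $\epsilon$ to $10\epsilon/11$. The cases
$\tau>1$ and $\Delta>R$ are trivial as before. Otherwise, by convexity
of $W_1$,
\[
W_1(\rho^N_t,\rho^*_t)\le\kappa+\frac{N_p}{N}\,\frac R2
+W_1(\bar\rho_t,\tilde\rho_t).
\]
The last term is bounded by~\eqref{eq:mobile} with $\chi=0$. Since
$NR^d\ge1$, the middle one is at most
$4^dR/(NR^d)\le4^dN^{-1/d}$.
\end{proof}

\begin{remark}[Tracking lag]
For $a>0$, one has $\chi\le\|v^*\|^2_{L^2(\rho^*)}/(4a)$. Hence,
Theorem~\ref{thm:upper} gives a dISS estimate with respect to the
target velocity, of the type sought in~\cite{PHM}, for the empirical
measure itself and without positivity or log-Sobolev assumptions. The
input term is exactly zero when $|v^*|\le a$. \oprocend
\end{remark}

\begin{remark}[Other dynamics]
The model~\eqref{eq:agents} enters the upper bounds only
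through~\eqref{eq:low}. Suppose that control affine agents have a
low-level controller that keeps their positions within
$\kappa'\le R/4$ of any reference in $\Omega$ of speed at most $1-b$
issued from their initial position. Then both bounds hold for them,
with $\kappa'$ added. \oprocend
\end{remark}

\section{Limits of Local Sensing and Communication}\label{sec:lower}

Here, we construct pairs of targets that are far apart and to which
the swarm cannot respond differently enough. Mass can cross a sensed
region without changing the density there, so an observer does not see
the flux. The difficulty is to keep the displaced mass out of sight
while the sensors move.

\subsection{Hidden mass flows}

In this subsection, $Q=(0,1)^d$ and $\Cyl=[0,1]\times Q$. Given
$1$-Lipschitz paths $x_1,\dots,x_n:[0,1]\to\real^d$ and a radius
$\varrho>0$, the \emph{sensed set} is the relatively open set
\[
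\Sigma:=\{(t,x)\in\Cyl\;:\;|x-x_i(t)|<\varrho\text{ for some }i\}.
\]
We obtain the flow by max-flow min-cut duality, in the continuous form
that goes back to Strang~\cite{St}. The main step is the following
bound on all cuts.

\begin{lemma}[Cut Inequality]\label{le:cut}
There is $c_0>0$, depending only on $d$, with the following property.
If $n\varrho^d\le c_0$, then every $\psi\in C^\infty(\real^{1+d})$
with $\psi(1,x)=x^1$ satisfies
\[
I:=\iint_{\Cyl\setminus\Sigma}|\partial_t\psi|
+\iint_{\Cyl}|\nabla\psi|\ \ge\ c_0.
\]
\end{lemma}

\begin{proof}
It suffices to show that $1\le C(I+n\varrho^d)$. To do so, we find
graphs $t=T_\theta(x)$ that lie, over a large part of $Q$, in the
level sets of $\psi$. If $I$ is small, they are mostly sensed, and yet
so flat that each sensor meets only a small part of them.

\emph{Step 1: Many values are crossed.} Choose $t_*\in(0,1)$ with
$\int_Q|\nabla\psi(t_*,x)|\diff x\le I$. By Poincar\'e's inequality,
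$\psi(t_*,\cdot)$ is within $CI$ of a constant $\bar\psi$ in $L^1(Q)$.
Replacing $\psi$ by $1-\psi$ and reflecting $x^1\mapsto1-x^1$ if
needed, we may assume that $\bar\psi\le1/2$. By Markov's inequality,
the set
\[
A:=\{x\in Q\;:\;x^1>3/4,\ \psi(t_*,x)<5/8\}
\]
has volume at least $1/4-CI$. Let $\Theta:=(5/8,3/4)$.

\emph{Step 2: A stable choice of crossing times.} For
$f\in C([t_*,1])$ and $\theta\in\real$, let $T_\theta[f]$ be the
smallest minimizer of $t\mapsto\int_{t_*}^t(f-\theta)$ on $[t_*,1]$.
This is the inverse process of isotonic regression~\cite{GJ}. If
$|f|,|g|\le K$, then
\begin{equation}\label{eq:contr}
\int_{-K}^K\big|T_\theta[f]-T_\theta[g]\big|\diff\theta
\le\int_{t_*}^1|f-g|\diff t.
\end{equation}
We verify this by the argument of Crandall and Tartar~\cite{CT}.
First, $f\le g$ implies $T_\theta[g]\le T_\theta[f]$. Otherwise, the
integral of $g-\theta$ from $T_\theta[f]$ to $T_\theta[g]$ would be
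negative, and so would that of $f-\theta$, against the minimality of
$T_\theta[f]$. Second, the minimum value is a concave Lipschitz
function of $\theta$, with derivative $t_*-T_\theta[f]$ almost
everywhere. It equals $0$ at $\theta=-K$ and $\int_{t_*}^1(f-K)$ at
$\theta=K$, so
\[
\int_{-K}^K\big(T_\theta[f]-t_*\big)\diff\theta=\int_{t_*}^1(K-f)\diff t.
\]
By the first property, $|T_\theta[f]-T_\theta[g]|$ is at most
$T_\theta[\min\{f,g\}]-T_\theta[\max\{f,g\}]$, and the second one
gives~\eqref{eq:contr}.

Define $T_\theta(x):=T_\theta[\psi(\cdot,x)]$. This function is lower
semicontinuous in $(\theta,x)$, hence measurable.
Apply~\eqref{eq:contr}, with $K\ge\max\{1,\sup_\Cyl|\psi|\}$, to
$\psi(\cdot,x)$ and its translates along each coordinate, and
integrate over $x$. The variation in a coordinate direction is at most
the lower limit of the $L^1$ norms of the difference quotients.
Therefore, by Fatou's lemma,
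\begin{equation}\label{eq:bv}
\int_\Theta|DT_\theta|(Q)\diff\theta\le d\iint_\Cyl|\nabla\psi|\le d\,I.
\end{equation}

\emph{Step 3: Crossings outside $\Sigma$.} Let $x\in A$ and
$\theta\in\Theta$. Since $\psi(t_*,x)<\theta<\psi(1,x)$, the minimizer
$T_\theta(x)$ is interior, and so $\psi(T_\theta(x),x)=\theta$. Thus,
the values $\theta\in\Theta$ with $(T_\theta(x),x)\notin\Sigma$ lie in
the image under $\psi(\cdot,x)$ of the set
$\{t\in[0,1]:(t,x)\notin\Sigma\}$. The length of this image is at most
the integral of $|\partial_t\psi(\cdot,x)|$ over that set. Integrating
in $x$, the pairs $(\theta,x)\in\Theta\times A$ with
$(T_\theta(x),x)\notin\Sigma$ have measure at most $I$.

\emph{Step 4: Crossings inside $\Sigma$.} For almost every
$\theta\in\Theta$, Lemma~\ref{le:lusin} provides a
$\frac12$-Lipschitz function $\tilde T$ that equals $T_\theta$ outside
a set of volume $C|DT_\theta|(Q)$. If the same sensor $i$ covers both
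$(\tilde T(x),x)$ and $(\tilde T(y),y)$, then
\[
|x-y|\le2\varrho+|\tilde T(x)-\tilde T(y)|\le2\varrho+\tfrac12|x-y|,
\]
that is, $|x-y|\le4\varrho$. Consequently,
\[
|\{x:(T_\theta(x),x)\in\Sigma\}|\le C|DT_\theta|(Q)+Cn\varrho^d.
\]
Integrating over $\Theta$, and using~\eqref{eq:bv} and Step~3, we get
$|A|/8\le C(I+n\varrho^d)$. The claim follows from Step~1.
\end{proof}

\begin{proposition}[Hidden Flow]\label{prop:hidden}
If $n\varrho^d\le c_0$, there are a Borel field $\Phi:\Cyl\to\real^d$
with $|\Phi|\le1$ and functions $g_t:Q\to[-1,1]$ such that, for every
$t\in[0,1]$ and $\varphi\in C^\infty(\real^d)$,
\begin{equation}\label{eq:hidden}
\int_Q\varphi\,g_t\diff x
=\int_0^t\!\!\int_Q\nabla\varphi\cdot\Phi\diff x\diff s.
\end{equation}
Moreover, for every $t$, the function $g_t$ vanishes a.e.\ on
$\{x:(t,x)\in\Sigma\}$, and $\int_Qx^1g_1\diff x=c_0$.
\end{proposition}

\begin{proof}
On $L^1(\Cyl;\real\times\real^d)$, consider the seminorm
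\[
p(f_0,f):=\iint_{\Cyl\setminus\Sigma}|f_0|+\iint_\Cyl|f|,
\]
and the subspace $\mathcal Y$ of pairs $(\partial_t\phi,\nabla\phi)$
with $\phi$ smooth and $\phi(1,\cdot)=0$. Lemma~\ref{le:cut}, applied
to $\psi=x^1-\phi$, shows that the constant pair $(0,e_1)$ is at
$p$-distance at least $c_0$ from $\mathcal Y$. By the Hahn--Banach
theorem, there is a linear functional, dominated by $p$, that vanishes
on $\mathcal Y$ and takes the value $c_0$ at $(0,e_1)$. It is
represented by a pair $(g,\Phi)$ with $|g|\le1$, $g=0$ on $\Sigma$,
$|\Phi|\le1$, and $\iint_\Cyl\Phi\cdot e_1=c_0$.

Testing with $\phi(t,x)=\varphi(x)\int_t^1\zeta$, for all smooth
$\zeta$, gives~\eqref{eq:hidden} with $g_t=g(t,\cdot)$ for almost
every $t$. By separability, the null set can be taken independent of
$\varphi$. The right side of~\eqref{eq:hidden} is continuous in $t$
and $g$ is bounded, so $g$ has a weak-$*$ continuous version $g_t$ in
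$L^\infty(Q)$ for which~\eqref{eq:hidden} holds at all times. As
$\Sigma$ is relatively open, this version vanishes on every time
section of $\Sigma$. The choice $\varphi=x^1$ gives the last claim.
\end{proof}

\subsection{Lower bounds for all controllers}

From now on, $Q\subset\Omega$ is an open cube of side $\ell$, and
$Q'=Q+y\subset\Omega$ is a translate with $\dist(Q,Q')\ge4\ell$. Such
cubes exist for some $\ell>0$ that depends only on $\Omega$. We set
$R_0:=\ell/2$.

\begin{theorem}\label{thm:lower}
Let $a>0$. There is $c>0$, depending only on $\Omega$ and $a$, such
that for all $b\in[0,1)$, $m\in[0,1/2]$, $N\ge1$, $R\in(0,R_0]$, and
$\Delta\ge0$:\\
\textbf{(L1)} $\Err\ge cN^{-1/d}$;\\
\textbf{(L2)} $\Err\ge c\min\{1,(NR^d)^{-1}\}$, provided that $mNR^d\le c$;\\
\textbf{(L3)} $\Err\ge c\min\{1,\Delta/R\}$.
\end{theorem}

\begin{proof}
Suppose that a controller keeps the error at most $\bar e$ for all
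$t\ge T$ and all targets in $\Tar(a,m)$. We bound $\bar e$ from below.
All runs start from the same positions and have $w_i=0$, so that the
paths of the agents are $1$-Lipschitz. Let $\alpha:=\min\{a,1\}/2$,
and define the $1$-Lipschitz function
\[
\phi(x):=\min\big\{\ell,\,(3\ell-\dist(x,Q))_+\big\}.
\]
It equals $\ell$ on $Q^{+2\ell}$ and vanishes on $(Q')^{+\ell}$.

For \textbf{(L1)}, take the constant target $\vartheta$. For a small
$c'>0$, the balls of radius $c'N^{-1/d}$ around the agents cover at
most half of $\Omega$. Hence, $\bar e\ge c'N^{-1/d}/2$.

For \textbf{(L2)}, let $c_1:=\frac12c_0(\ell/2)^d$, and define
\[
\eta:=\min\Big\{1,\frac{c_1}{NR^d}\Big\},\qquad
\rho^0:=\eta\vartheta+(1-\eta)\vartheta(\cdot\,|Q').
\]
If $c\le c_1/2$, the assumptions give $m\le\eta/2$. We may suppose
that $\bar e\le\eta\ell$, since otherwise there is nothing to prove.
Run the controller on the constant target $\rho^0$, and let $n$ be the
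number of agents in $Q^{+2\ell}$ at time $T$. Testing with $\phi$
gives $\ell n/N\le\eta\ell+\bar e$. Thus, $n\le2\eta N$, and
\[
n\,(2R/\ell)^d\le c_0.
\]
During $[T,T+\ell]$, the other agents stay farther than $\ell$ from
$Q$, and cannot sense it.

Rescale space and time by $\ell$, and apply
Proposition~\ref{prop:hidden} to the paths of these $n$ agents, with
$\varrho=2R/\ell$. Returning to the original variables, and extending
by zero outside $Q$, we obtain $g_t$ and $\Phi$ for $t\in[T,T+\ell]$.
Define
\[
\rho^1_t:=\rho^0+\alpha\eta\,g_t\,\vartheta
\]
on this interval, with $\rho^1_t=\rho^0$ before it and $\rho^1_t$
constant after it. By~\eqref{eq:hidden}, $g_T=0$, each $g_t$ has zero
mean, and $\rho^1$ solves~\eqref{eq:cont} with flux
$\alpha\eta\Phi\vartheta$. Since $\rho^1_t\ge\frac\eta2\vartheta$, its
speed is at most $2\alpha\le a$, and $\rho^1\in\Tar(a,m)$.

Along the paths of the first run, the two targets give the same
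readings until $T+\ell$. By induction over the instants, the run on
$\rho^1$ produces the same messages and paths until then. The swarm at
time $T+\ell$ is therefore within $\bar e$ of both targets, and
testing with $x^1$ yields
\[
2\bar e\ge W_1(\rho^1_{T+\ell},\rho^0)
\ge\alpha\eta\,c_0\,\ell^{d+1}/|\Omega|.
\]

For \textbf{(L3)}, assume that $\Delta>0$, and let
$\lambda:=1+2R/\Delta$ and $s:=\ell/(2\lambda)$. We compare the
constant target $\vartheta$ with
\[
\rho^1_t:=\big(1+\alpha(t-T)(\mathbf 1_Q-\mathbf 1_{Q'})\big)\vartheta,
\quad t\in[T,T+s],
\]
extended as a constant before and after this interval. The flux
$-\alpha y\big(\int_0^1\mathbf 1_{Q+uy}\diff u\big)\vartheta$
generates this motion, and $Q+uy\subset\Omega$ by convexity. As
$|y|\le1$ and $\rho^1_t\ge\vartheta/2$, we have $\rho^1\in\Tar(a,m)$.

Let $\hat t_i\ge T$ be the first instant, if any, at which the data of
agent $i$ differ between the two runs. Its position $y_i$ at that
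instant is the same in both. We claim that
\begin{equation}\label{eq:cone}
\dist(y_i,Q\cup Q')\le R+\lambda(\hat t_i-T).
\end{equation}
This is clear if the difference is in a reading. Otherwise, a message
sent by some agent $k$ at an instant $t'<\hat t_i-\Delta$ differs
between the runs, or reaches $i$ in only one of them. Then
$\hat t_k\le t'$, and in one of the runs the two agents were within
$2R$ at time $t'$. Hence,
$|y_i-y_k|\le2R+\hat t_i-\hat t_k\le\lambda(\hat t_i-\hat t_k)$, and
\eqref{eq:cone} follows by induction.

At time $T+s$, each agent either has the same position in both runs,
or lies in both within $R+\lambda s\le\ell$ of the same cube. Thus,
$\int\phi\diff\rho^N_{T+s}$ is the same in both runs, and
\[
2\bar e\ge\int\phi\diff(\rho^1_{T+s}-\vartheta)=\alpha s\,\ell\,\vartheta(Q).
\]
Since $s\ge\frac\ell6\min\{1,\Delta/R\}$, the proof is complete.
\end{proof}

\section{The Optimal Tracking Error}\label{sec:main}

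The upper and lower bounds match, which gives our main result.

\begin{theorem}\label{thm:main}
Let $d\ge2$, $a>0$, $b\ge0$, and $a+b<1$. There are constants
$c_*,C_*>0$ such that, for all $N\ge1$, $R\in(0,R_0]$, $\Delta\ge0$,
and $m\in[0,1/2]$, the following holds.\\
\textbf{(i)} If $mNR^d\le c_*$, and in particular if $m=0$, then
\[
\Err\asymp\min\Big\{1,\;N^{-1/d}+\frac1{NR^d}+\frac\Delta R\Big\}.
\]
\textbf{(ii)} If $mNR^d\ge C_*$, then
\[
\Err\asymp\min\Big\{1,\;N^{-1/d}+\frac\Delta R\Big\}.
\]
In both cases, a distributed controller attains this order for all
$t\ge C_*$. All constants depend only on $\Omega$, $a$, and $b$.
\end{theorem}

\begin{proof}
Targets in $\Tar(a,m)$ have $\chi=0$. The upper bounds follow from
Theorem~\ref{thm:upper} and Proposition~\ref{prop:floor}, together
with the bound $2$ given by constant references. The lower bound in
(i) is the largest of (L1)--(L3), and that in (ii) is the larger of
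(L1) and (L3).
\end{proof}

We can also characterize when the error vanishes for large swarms,
without assuming a speed advantage.

\begin{corollary}\label{cor:iff}
Fix $a>0$, $b\in[0,1)$, and $m=0$, and let $R\in(0,R_0]$ and
$\Delta\ge0$ depend on $N$. Then $\Err\to0$ as $N\to\infty$ if and
only if
\[
a+b\le1,\qquad NR^d\to\infty,\qquad\Delta/R\to0.
\]
\end{corollary}

\begin{proof}
The last two conditions are necessary by Theorem~\ref{thm:lower}. If
$a+b>1$, let the target be a point mass that travels back and forth
along a diameter of $\Omega$ at speed $a$, and let all $w_i$ have size
$b$ and oppose its motion. During one crossing, the mean of the swarm
advances at most $(1-b)/a$ in that direction, while the target
advances $1$. Hence, $\Err\ge\frac12(1-(1-b)/a)>0$.

Sufficiency for $a+b<1$ follows from Theorem~\ref{thm:main}. If
$a+b=1$, fix $y_0\in\Omega$ and let $\zeta:=N^{-1/(4d)}$. The
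pushforward of $\rho^*_t$ under $x\mapsto(1-\zeta)x+\zeta y_0$ is a
target of speed at most $(1-\zeta)a$, within $\zeta$ of $\rho^*_t$,
whose snapshots the observers can compute. Tracking it as in
Theorem~\ref{thm:upper}, with $\epsilon=\zeta a/11$, gives
\begin{equation}\label{eq:critical}
\Err\le C\Big(a^{-3}N^{-1/(4d)}+\frac1{NR^d}+\frac\Delta R\Big),
\end{equation}
which tends to zero.
\end{proof}

\begin{remark}[Sizing a swarm]
Let $a+b<1$. For $m=0$, the rate $N^{-1/d}$ is achievable exactly when
$R$ is at least of order $N^{-(d-1)/d^2}$ and $\Delta$ is at most of
order $RN^{-1/d}$. In the plane, the sensing radius must then be at
least of order $N^{-1/4}$. With a fixed lower bound $m>0$ on the
density, a large multiple of $N^{-1/2}$ is enough. Lower bounds on the
target density, like those used to verify the assumptions
of~\cite{PHM}, thus change what a finite swarm can do. \oprocend
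\end{remark}

\section{Conclusions}

We found the order of the best worst-case $W_1$ error with which a
finite swarm of single integrators can track a slower target from
local snapshots. Online multiscale rounding shows that unknown motion
does not degrade the quantization rate. Hidden mass flows show that,
for targets without a density lower bound, no patrol improves on the
order achieved with a fixed grid of observers. Some cases are not
settled. We do not know the sharp rate when $a+b=1$, where we only
have the upper bound~\eqref{eq:critical} and the lower bounds of
Theorem~\ref{thm:lower}, nor the behavior in the window
$c_*<mNR^d<C_*$. Randomized controllers, noisy readings, and limited
bandwidth also lie outside our model.

\end{document}
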